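# TARO: The Sharp Trade-Off Between Selection Bias and Orthogonal Vulnerability in Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with label skewness, honest gradients lie near a low-dimensional subspace. Bao, Wu and He observed that robust aggregation rules (AGRs) then have two defects: they favor some honest clients, and attackers can push their output off this subspace. We determine the trade-off between these defects for every covariance spectrum. Suppose that a fraction $\beta$ of the clients may be Byzantine and that the honest covariance has eigenvalues $\lambda_j$. Without server data, the best pairs of selection bias $a$ and orthogonal error $R$ satisfy
$$a^2=\beta\sum_j\Big(1-\frac{R}{\sqrt{\beta\lambda_j}}\Big)_+^2,$$
up to factors $1+o(1)$ in $a$ and $R$, when $\sqrt\beta\ll a\ll1$. We prove the lower bound for all such AGRs and attain it with *TARO*, a polynomial-time rule that does not know the spectrum. We also extend the lower bound to noisy server data. When bias is unrestricted, we prove an exact minimax bound, attained by the geometric median.

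## 1 INTRODUCTION

Federated learning (FL) trains one model from the gradients of many clients, some of which may be Byzantine and send arbitrary vectors (Blanchard et al., 2017). The usual defense is a robust aggregation rule (AGR), judged by the Euclidean distance from its output to the honest average. This distance ignores the direction of the error.

Direction matters under label skewness, where clients hold different mixtures of the same $c$ classes. Bao et al. (2024) showed that the expected honest gradients then lie in an affine subspace of dimension at most $c-1$, and built their rule BOBA on this fact. An error inside the subspace changes the coefficients of the class gradients. An error orthogonal to it changes a component on which all honest clients agree.

Bao et al. identify two defects of existing AGRs, *selection bias* and *increased vulnerability*, and remark that the second extends to orthogonal directions. Their general lower bound is one-dimensional, so it does not address these directions. They also prove that exact unbiasedness and robustness are incompatible without server data, but give no quantitative trade-off.

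We determine how far the two defects can be reduced together. Roughly, bias $\sqrt{k\beta}$ brings the orthogonal error from $\sqrt{\beta\lambda_1}$ down to $\sqrt{\beta\lambda_k}$, and no further. Our contributions are the following.

- We formulate a directional guarantee that separates the two defects (Sec. 3).
- We construct TARO (Thresholded-spectrum Aggregation with Reduced Orthogonal error), which needs no server data and no assumption on the honest gradients (Sec. 4).
- We prove lower and upper bounds for every spectrum, with matching leading constants (Sec. 5.1).
- We extend the lower bound to noisy server data and to bias measured in Euclidean norm. For unrestricted bias we find an exact constant, which implies a bound conjectured by Xiang and Vaidya (2016) (Sec. 5.2).

## 2 RELATED WORKS

**Euclidean guarantees.** If the honest gradients have total variance $\zeta^2$, the optimal error has order $\sqrt\beta\,\zeta$ (Karimireddy et al., 2022; Allouah et al., 2023). Robust AGRs pay this error even without attackers (Yang et al., 2025; Chen et al., 2025). Spectral methods improve it to $\sqrt{\beta\lambda_1}$ (Diakonikolas et al., 2017; Steinhardt et al., 2018; Allouah et al., 2025). These bounds allow the same error in every direction.

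**Directional guarantees.** The closest work is by Chen and Cherapanamjeri (2023), who show that Mahalanobis error of order $\sqrt{d\beta}$ is unavoidable in dimension $d$, and nearly match it. This corresponds to our endpoint $R=0$, while the spectral rate corresponds to the other endpoint. We determine the curve between them and its leading constant. Our hard instance is a multi-scale version of their idea of deleting the mass on one axis. The form of our guarantee follows Lugosi and Mendelson (2024), who study sampling error for IID data under moment assumptions.

**Convex validity.** An output in the honest convex hull can be guaranteed when $n>(d+1)f$, where $f$ of $n$ clients are Byzantine (Mendes and Herlihy, 2013; Vaidya and Garg, 2013). Xiang and Vaidya (2016) study the distance to the hull below this threshold.

**Leverage scores.** Our first stage adapts the coherence-reducing reweighting of Cohen et al. (2015), with a potential similar to that of Hardt and Moitra (2013). Diakonikolas et al. (2021) filter by leverage in a leading eigenspace. Our threshold equation resembles that of Pinsker (1980). The new ingredients are the weights of the second stage and their analysis.

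## 3 FL WITH ORTHOGONAL VULNERABILITY

**Setup.** The server receives $g_1,\dots,g_n\in\mathbb R^d$. The clients form an honest set $\mathcal H$ and a Byzantine set $\mathcal B$ with $|\mathcal B|\le f$, where $1\le f<n/2$. Put $\beta=f/n$ and
$$\mu=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}g_i,\qquad \Sigma=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}(g_i-\mu)(g_i-\mu)^\top .$$
Write $\sigma(v)=\sqrt{v^\top\Sigma v}$ and $\zeta^2=\operatorname{tr}\Sigma$. A *spectrum* is a sequence $\lambda_1\ge\dots\ge\lambda_d\ge0$, extended by zeros. Its rank is its number of positive entries. An input is *$\lambda$-bounded* if the $j$-th largest eigenvalue of $\Sigma$ is at most $\lambda_j$ for every $j$.

**Label skewness.** Each expected honest gradient is a convex combination of $c$ expected class gradients, whose affine hull is the *honest subspace* $\mathcal P$. An input is *noiseless* if the honest gradients equal their expectations. Our lower bounds use noiseless label-skewed inputs. Our guarantees for TARO and the geometric median hold for all inputs. AGRs have no server data unless stated otherwise.

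### 3.1 Selection Bias and Leakage

**Definition 3.1 (Accuracy).** An output $\hat\mu$ is *$(a,R)$-accurate* if
$$|\langle v,\hat\mu-\mu\rangle|\le a\,\sigma(v)+R\|v\|\qquad\text{for all }v\in\mathbb R^d.\tag{1}$$

Comparing support functions shows that (1) holds exactly when
$$\hat\mu=\sum_{i\in\mathcal H}\pi_ig_i+r,\qquad \sum_{i\in\mathcal H}\pi_i=1,\qquad |\mathcal H|\sum_{i\in\mathcal H}\Big(\pi_i-\frac1{|\mathcal H|}\Big)^2\le a^2,\qquad\|r\|\le R,$$
for some real weights $\pi_i$ and vector $r$. The *selection bias* $a$ thus measures how unevenly the honest clients are weighted. The *leakage* $R$ bounds what this reweighting leaves unexplained. On noiseless inputs, (1) implies $\operatorname{dist}(\hat\mu,\mathcal P)\le R$.

Let $R^*(a,\lambda)$ be the infimum of all $R$ for which some AGR is $(a,R)$-accurate on every $\lambda$-bounded input.

### 3.2 The Spectral Threshold

**Definition 3.2 (Spectral threshold).** For $x>0$, let
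$$T_\lambda(x)=\inf\Big\{t>0:\sum_{j:\lambda_j>0}\big(1-t/\sqrt{\lambda_j}\big)_+^2\le x^2\Big\}.$$

This quantity is nonincreasing in $x$ and nondecreasing in each $\lambda_j$. It vanishes exactly when $x^2\ge\operatorname{rank}\lambda$.

**Lemma 3.3.** For every spectrum,
$$\tfrac12\sqrt{\lambda_{\lceil4x^2\rceil}}\le T_\lambda(x)\le\min\Big\{\sqrt{\lambda_{\lfloor x^2\rfloor+1}},\ \frac{(\sum_j\lambda_j)^{1/2}}{4x}\Big\}.$$

## 4 PROPOSED TARO ALGORITHM

TARO takes a tolerance $\theta_0>0$ and a bias budget $x\ge3$ with $(x+1)\sqrt\beta<1$. Stage 1 chooses a scale for each client and a singular value threshold. Stage 2 turns them into averaging weights.

### 4.1 Stage 1: Balancing the Leverages

Given scales $\omega\in(0,1]^n$ and a threshold $\theta>0$, let
$$m=\frac{\sum_i\omega_i^2g_i}{\|\omega\|^2},\qquad X=\frac1{\sqrt n}\big[\omega_1(g_1-m),\dots,\omega_n(g_n-m)\big]=\sum_js_ju_j\phi_j^\top .$$
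The last expression is a singular value decomposition (SVD) with all $s_j>0$. Define
$$p_j=(1-\theta/s_j)_+,\qquad P=\frac{\omega\omega^\top}{\|\omega\|^2}+\sum_jp_j\phi_j\phi_j^\top,\qquad \ell_i=(P^2)_{ii},\qquad N=\sum_jp_j^2.\tag{2}$$
We call $\ell_i$ the *leverage* of client $i$. Stage 1 caps every leverage at $1/f$ and lowers the threshold as far as the budget $N\le x^2$ allows, up to a small slack.

**Algorithm 1 (TARO).** Let $\eta=1/(x^2+2)$ and $\Delta=2\eta/(fn)$.

1. Set $\omega=\mathbf 1$ and $\theta=\theta_0$.
2. While one of the following updates applies, perform one and recompute (2).
   - If $f\ell_i>1$, multiply $\omega_i$ by $e^{-\Delta/2}$.
   - If $f\ell_i<1-\eta$ and $\omega_i<1$, multiply $\omega_i$ by $e^{\Delta/2}$.
   - If $N>x^2$, multiply $\theta$ by $e^{\Delta/2}$.
   - If $N<x^2-1$ and $\theta>\theta_0$, multiply $\theta$ by $e^{-\Delta/2}$.
3. Set $w_i=1-\sqrt{f\ell_i}$ if $\omega_i=1$, and $w_i=0$ otherwise.
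4. Return $\hat\mu=\sum_iw_ig_i/\sum_iw_i$.

### 4.2 Stage 2: Weighting the Clients

The square root in line 3 serves two purposes. First, $\|\mathbf 1-w\|^2$ is essentially $f\|P\|_F^2$, which the budget controls. Second, for any set $\mathcal B$ of at most $f$ clients,
$$w_i+\sum_{j\in\mathcal B}|P_{ij}|\le w_i+\sqrt{f\ell_i}\le1.\tag{3}$$
This lets us rewrite the contribution of any $f$ clients as a small reweighting of the others, plus a vector controlled by $\theta$.

### 4.3 Computational Complexity

**Proposition 4.1 (Termination).** If the $n$ gradients have diameter $D$, then TARO stops after $O(n^4\log(2+D/\theta_0))$ SVDs.

## 5 THEORETICAL ANALYSIS

We state the lower bound first and then show that TARO matches it. All proofs are in Appendix A.

### 5.1 The Sharp Trade-Off

**Theorem 5.1 (Lower bound for any AGR).** Let $\operatorname{rank}\lambda\le c-1$. Suppose that an AGR, which may be randomized and may know $\lambda$, satisfies the following on all noiseless $\lambda$-bounded inputs with $c$ classes.

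(i) If $\mathcal B=\emptyset$, then $\mathbb E\hat\mu$ is $(a,R)$-accurate.

(ii) If $|\mathcal B|=f$, then $\mathbb E\operatorname{dist}(\hat\mu,\mathcal P)\le R$.

Then
$$R\ge(1-a-2\sqrt\beta)\,\sqrt\beta\;T_\lambda\big(a/\sqrt\beta+1\big).$$

The hypotheses are weaker than (1). They constrain bias only without an attack, and only the orthogonal error under attack.

**Theorem 5.2 (Upper bound for TARO).** Let $x\ge3$ and $\alpha=(x+1)\sqrt\beta<1$. On every input, with $\lambda$ the spectrum of $\Sigma$, the output of TARO is $(a,R)$-accurate for
$$a=\frac{\alpha}{1-\alpha},\qquad R=(1+a)\sqrt\beta\,\max\Big\{\theta_0,\ \frac{T_\lambda(x-2)}{\sqrt{1-1/x}}\Big\}.$$

Taking $x=a/((1+a)\sqrt\beta)-1$ and letting $\theta_0\to0$, the two theorems give the main result.

**Corollary 5.3 (Sharp trade-off).** Let $a\to0$ and $a/\sqrt\beta\to\infty$. There is $\nu=O(a+\sqrt\beta/a)$, independent of $\lambda$ and $d$, such that
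$$(1-\nu)\sqrt\beta\;T_\lambda\Big(\frac{(1+\nu)a}{\sqrt\beta}\Big)\le R^*(a,\lambda)\le(1+\nu)\sqrt\beta\;T_\lambda\Big(\frac{(1-\nu)a}{\sqrt\beta}\Big).$$

In this regime, the properties of $T_\lambda$ have three consequences.

- *Bias removes leading eigenvalues.* For $a=\sqrt{k\beta}$, the optimal leakage lies between constant multiples of $\sqrt{\beta\lambda_{\lceil5k\rceil}}$ and $\sqrt{\beta\lambda_{\lceil k/2\rceil}}$.
- *Total variance gives a product law.* The worst spectrum of trace $\zeta^2$ has $aR^*=(1+o(1))\beta\zeta/4$, provided $d\ge5a^2/\beta$. A flat spectrum of rank about $4a^2/\beta$ attains this value.
- *Zero leakage has a sharp price.* For a spectrum of rank $c-1$, the leakage vanishes at $a=(1+o(1))\sqrt{c\beta}$.

Theorem 5.2 also covers noisy clients. If $\mathbb E\|g_i-\mathbb Eg_i\|^2\le\epsilon^2$ for honest $i$, then $\mathbb E\lambda_c\le\epsilon^2$, because $\lambda_c$ is at most the mean squared distance of the honest gradients from $\mathcal P$. Take $x=\sqrt{c-1}+2$, with $c\ge2$ and $c\beta$ below a small constant. Then $\mathbb ER^2=O(\beta(\epsilon^2+\theta_0^2))$, however far apart the classes are.

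### 5.2 Extensions

**Server data.** As in BOBA, suppose that the server holds independent unbiased estimates $\gamma_z$ of the class gradients, with $\mathbb E\|\gamma_z-\mathbb E\gamma_z\|^2\le\epsilon_s^2$.

**Proposition 5.4 (Lower bound with server data).** If such an AGR satisfies the hypotheses of Theorem 5.1 for all such estimates, then
$$R\ge\tfrac14(1-a-2\sqrt\beta)\min\big\{\sqrt{\beta\lambda_k},\ \beta\epsilon_s\big\},\qquad k=\big\lceil4(a/\sqrt\beta+1)^2\big\rceil.$$
This holds even if all server errors have norm at most $\epsilon_s$. In that case, some AGR satisfies (i) and (ii) with $a=\sqrt{\beta/(1-\beta)}$ and $R=2\beta\epsilon_s/(1-\beta)$.

Our instances contain classes held by at most $f$ clients, so they fall outside the singular value assumption of Bao et al. (their Assumption 5.3). The same is true of their attack-free CIFAR-10 experiment, where each class is held by at most $20<2f=32$ clients.

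**Euclidean bias.** The product law persists when bias is measured only in norm.

**Proposition 5.5 (Euclidean product law).** Let $\beta\le A^2\le1/10$ and $c,d\ge10A^2/\beta$. Suppose that on all noiseless inputs an AGR has $\mathbb E\|\hat\mu-\mu\|\le A\zeta$ without attackers, and $\mathbb E\operatorname{dist}(\hat\mu,\mathcal P)\le V\zeta$ with $f$ attackers. Then $AV\ge\beta/18$.

For small $\beta$, every AGR with the optimal Euclidean error $O(\sqrt\beta\,\zeta)$ therefore has orthogonal error of the same order, once $c$ exceeds a constant. The orthogonal vulnerability noticed by Bao et al. is unavoidable for all these rules.

**Unrestricted bias.** With enough classes, some orthogonal error remains at any level of bias.

**Theorem 5.6 (Exact bound for unrestricted bias).** For every input and every $\beta<1/2$, any geometric median $\hat\mu$ satisfies
$$\operatorname{dist}\big(\hat\mu,\operatorname{conv}\{g_i\}_{i\in\mathcal H}\big)\le\frac{\beta}{\sqrt{1-2\beta}}\,\zeta.$$
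If $n/f$ is an integer and $c,d\ge n/f-1$, then every AGR has a noiseless input with $\zeta>0$ on which $\mathbb E\operatorname{dist}(\hat\mu,\mathcal P)$ is at least this large.

For $3f+1\le n<(d+1)f$, Xiang and Vaidya (2016) conjectured that a distance to the hull below $D_{\mathcal H}/(\lfloor n/f\rfloor-2)$ is attainable, where $D_{\mathcal H}>0$ is the honest diameter. Since $\zeta^2\le D_{\mathcal H}^2/2$, Theorem 5.6 gives the smaller bound $D_{\mathcal H}/\sqrt{2k(k-2)}$ with $k=n/f$.

## 6 CONCLUSION

The spectrum of the honest gradients determines how much selection bias is needed to reduce orthogonal vulnerability, and TARO attains this trade-off in polynomial time. Our results concern one aggregation round. Theorem 5.2 requires $\beta<1/16$, and its constants are sharp only when $\sqrt\beta\ll a\ll1$. The exact curve for constant $\beta$, and sharp constants with server data, remain open.

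## A MISSING PROOFS

### A.1 Bounds on the Spectral Threshold

*Proof of Lemma 3.3.* Consider the sum in Definition 3.2. If $t<\frac12\sqrt{\lambda_{\lceil4x^2\rceil}}$, at least $4x^2$ terms exceed $1/4$, so the sum exceeds $x^2$. If $t>\sqrt{\lambda_{\lfloor x^2\rfloor+1}}$, at most $x^2$ terms are nonzero, and each is at most one. Finally, $(1-t/s)_+\le s/(4t)$ for $s,t>0$, so the sum is at most $\sum_j\lambda_j/(16t^2)$. ∎

### A.2 Lower Bounds for Any AGR

All instances use a linear loss, so the gradient of a sample is the sample itself. Each honest client holds one class, whose distribution is a point mass. Unused classes have gradient zero. Here $e_j$ denotes a standard basis vector.

*Proof of Theorem 5.1.* We may assume $R>0$, by a limiting argument, and $1-a-2\sqrt\beta>0$.

**Step 1: One input with several explanations.** Let $K=\lfloor n/f\rfloor$ and $K'=\min\{K,\operatorname{rank}\lambda\}$. For $j\le K'$, a group of $f$ clients sends $r_je_j$, where
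$$r_j^2=(1-\beta)\lambda_j/\beta .$$
All other clients send $0$. Let $F=\mathbb E\hat\mu$ on this input.

In scenario $0$, everyone is honest. Class $0$ has gradient $0$ and class $j$ has gradient $r_je_j$. Then $\mu=\beta\sum_jr_je_j$ and $\Sigma\preceq\beta\operatorname{diag}(r_j^2)$.

In scenario $j\ge1$, group $j$ is Byzantine and class $j$ has gradient $0$. The other classes are unchanged. Then $\Sigma\preceq\frac\beta{1-\beta}\operatorname{diag}(r_i^2)$.

All scenarios are therefore $\lambda$-bounded.

**Step 2: The scenarios with an attack.** In scenario $j$, coordinate $j$ vanishes on $\mathcal P$. Condition (ii) gives $F_j\le R$.

**Step 3: The scenario without an attack.** For $j\le K'$, let $b_j=(1-R/(\beta r_j))_+$, and put $v=\sum_j(b_j/r_j)e_j$. In scenario $0$,
$$\langle v,\mu-F\rangle\ge\beta\|b\|^2,\qquad\sigma(v)\le\sqrt\beta\,\|b\|,\qquad R\|v\|\le\beta\|b\|.$$
The last inequality holds because $b_j>0$ implies $R/r_j<\beta$. Condition (i) now gives $\|b\|\le y$, where $y=a/\sqrt\beta+1$. With $t=R/\sqrt{\beta(1-\beta)}$, this reads
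$$\sum_{j\le K'}\big(1-t/\sqrt{\lambda_j}\big)_+^2\le y^2.\tag{4}$$

**Step 4: The remaining eigenvalues.** If $\lambda_{K+1}\le t^2$, then (4) gives $t\ge T_\lambda(y)$.

Otherwise $K'=K$. At level $\sqrt{\lambda_{K+1}}>t$, only the first $K$ terms of the defining sum survive, so (4) gives $T_\lambda(y)\le\sqrt{\lambda_{K+1}}$. It also gives $K(1-t/\sqrt{\lambda_{K+1}})^2\le y^2$.

In both cases $t\ge(1-y/\sqrt K)T_\lambda(y)$. Since $K\ge(1-\beta)/\beta$,
$$R\ge\big(\sqrt{1-\beta}-y\sqrt\beta\big)\sqrt\beta\,T_\lambda(y)\ge(1-a-2\sqrt\beta)\sqrt\beta\,T_\lambda(y).\qquad∎$$

*Proof of Proposition 5.4.* Use the same instance with $\lambda'_j=\min\{\lambda_j,\beta\epsilon_s^2\}$, so that $r_j\le\epsilon_s$. In scenario $0$, all server gradients are exact. In scenario $j$, let $\gamma_j=\pm r_je_j$ with equal probabilities, and let the others be exact. These estimates are unbiased and have error at most $\epsilon_s$.

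With probability $1/2$, the server's view in scenario $j$ equals its view in scenario $0$. The expected output $F$ of scenario $0$ therefore has $F_j\le2R$. Steps 3 and 4 apply with $2R$ and $\lambda'$, and Lemma 3.3 gives the lower bound.

For the upper bound, average the $n-f$ gradients nearest to $\operatorname{conv}\{\gamma_z\}$. Every honest gradient is within $\epsilon_s$ of this set, so every retained gradient is within $2\epsilon_s$ of $\mathcal P$. At most $f$ retained gradients lie outside $\mathcal P$, which gives (ii). Without an attack, the weights are uniform on $n-f$ of the $n$ clients, which gives (i) with $a^2=f/(n-f)$. ∎

*Proof of Proposition 5.5.* Let $k=\lceil8A^2/\beta\rceil$. Then $8\le k\le9A^2/\beta$, $kf<n$ and $k+1\le\min\{c,d\}$. Index coordinates from zero. For $j=1,\dots,k$, let $f$ clients send $e_0+e_j$, and let the rest send $0$. Define $F$ and the scenarios as above. Every scenario has $\zeta\le Z:=\sqrt{2k\beta}$.

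In scenario $j$, both $e_j$ and $e_0-\sum_{i=1}^ke_i$ are orthogonal to every point of $\mathcal P$. Hence
$$F_0=\sum_{j=1}^kF_j+\Big(F_0-\sum_{j=1}^kF_j\Big)\le(k+\sqrt{k+1})VZ\le2kVZ.$$
Scenario $0$ gives $F_0\ge k\beta-AZ$. Thus $2kV\ge\sqrt{k\beta/2}-A\ge A$, and $AV\ge A^2/(2k)\ge\beta/18$. ∎

### A.3 Upper Bound for TARO

*Proof of Theorem 5.2.* Termination is proved in Appendix A.4. We use the final values of $\omega$ and $\theta$. Subscripts $\mathcal H$ and $\mathcal B$ select the corresponding client indices.

**Step 1: The matrix $P$.** Since $X\omega=0$, every $\phi_j$ is orthogonal to $\omega$. Therefore $0\preceq P\preceq I$, $P\omega=\omega$ and $\sum_i\ell_i=1+N$. Put
$$Y=n^{-1/2}\big[\omega_i(g_i-\mu)\big]_{i\le n}=X+n^{-1/2}(m-\mu)\omega^\top.$$
Then $Y(I-P)=X(I-P)=\sum_j\min\{s_j,\theta\}u_j\phi_j^\top$, so
$$\|Y(I-P)\|_{\rm op}\le\theta.\tag{5}$$

**Step 2: The weights.** The stopping conditions give $f\ell_i\le1$ and $N\le x^2$. They also give $f\ell_i\ge1-\eta$ whenever $\omega_i<1$. Thus $w_i\in[0,1]$, inequality (3) holds, and $(1-w_i)^2\le f\ell_i/(1-\eta)$. Summing,
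$$\|\mathbf1-w\|^2\le\frac{f(x^2+1)}{1-\eta}=f(x^2+2)\le f(x+\tfrac12)^2.\tag{6}$$
In particular, $W:=\sum_iw_i\ge n-\sqrt n\,\|\mathbf1-w\|\ge n(1-\alpha)$.

**Step 3: Eliminating the Byzantine clients.** By (3), the map $y\mapsto w_{\mathcal B}+P_{\mathcal{BB}}\,y$ sends $[-1,1]^{\mathcal B}$ into itself. By Brouwer's theorem it has a fixed point $y$. Extend $y$ by zero to $\mathbb R^n$, taking $y=0$ if $\mathcal B$ is empty. Then $\|y\|\le\sqrt f$. The vector $q=(I-P)y$ satisfies
$$q_{\mathcal B}=w_{\mathcal B},\qquad\|Yq\|\le\theta\sqrt f,\qquad\|q_{\mathcal H}\|\le\sqrt f/2.$$
The second claim follows from (5). The third holds because $q_{\mathcal H}=-P_{\mathcal{HB}}\,y_{\mathcal B}$, and $P_{\mathcal{HB}}$ is a block of $P-I/2$, whose norm is at most $1/2$.

We have $w_i\omega_i=w_i$ for all $i$, and $\sum_{i\in\mathcal H}(g_i-\mu)=0$. Hence
$$W(\hat\mu-\mu)=\sqrt n\,Yw=\sqrt n\,Yq+\sum_{i\in\mathcal H}(w_i-1-\omega_iq_i)(g_i-\mu).$$
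By (6), the coefficient vector in the last sum has norm at most $(x+1)\sqrt f$. Cauchy–Schwarz gives
$$|\langle v,\hat\mu-\mu\rangle|\le\frac{\sqrt{nf}}W\big((x+1)\sigma(v)+\theta\|v\|\big)\le a\,\sigma(v)+(1+a)\sqrt\beta\,\theta\|v\|.\tag{7}$$

**Step 4: The attackers cannot inflate the threshold.** If $\theta=\theta_0$, we are done. Otherwise $N\ge x^2-1$. Call an index $j$ *good* if $\|\phi_{j,\mathcal B}\|^2\le1/x$. Since
$$\sum_jp_j^2\|\phi_{j,\mathcal B}\|^2\le\sum_{i\in\mathcal B}\ell_i\le1,$$
the other indices contribute at most $x$ to $N$. Thus $\sum_{j\text{ good}}p_j^2\ge x^2-x-1$.

Let $\theta'=\sqrt{1-1/x}\;\theta$. Write $s'_l$ and $\phi'_l$ for the positive singular values and the corresponding right singular vectors of $X_{\mathcal H}$. Put
$$Q=\sum_l(1-\theta'/s'_l)_+\,\phi'_l\phi_l'^\top,\qquad\text{so that}\qquad\|X_{\mathcal H}(I-Q)\|_{\rm op}\le\theta'.$$
Because $X_{\mathcal H}^\top u_j=s_j\phi_{j,\mathcal H}$, we have $\|(I-Q)\phi_{j,\mathcal H}\|\le\theta'/s_j$. For a good $j$ with $p_j>0$, it follows that
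$$\|Q\phi_{j,\mathcal H}\|\ge\sqrt{1-1/x}-\theta'/s_j=\sqrt{1-1/x}\;p_j.$$
Since $\sum_j\phi_{j,\mathcal H}\phi_{j,\mathcal H}^\top\preceq I$,
$$\sum_l(1-\theta'/s'_l)_+^2=\|Q\|_F^2\ge\sum_j\|Q\phi_{j,\mathcal H}\|^2\ge(1-1/x)(x^2-x-1)>x^2-2x.\tag{8}$$

The matrices $X_{\mathcal H}$ and $Y_{\mathcal H}$ differ by rank at most one, and $Y_{\mathcal H}Y_{\mathcal H}^\top\preceq\Sigma$. Weyl's inequality therefore gives $s'_{l+1}\le\sqrt{\lambda_l}$. Dropping the first term of (8), which is at most one, yields
$$\sum_{l:\lambda_l>0}\big(1-\theta'/\sqrt{\lambda_l}\big)_+^2>x^2-2x-1\ge(x-2)^2.$$
Hence $\theta'\le T_\lambda(x-2)$. Substituting into (7) completes the proof. ∎

### A.4 Computational Complexity of TARO

*Proof of Proposition 4.1.* Use the variables $t_i=\log\omega_i^2$ and $\tau=\log(\theta^2/\theta_0^2)$. Each update changes one of them by $\pm\Delta$. They remain multiples of $\Delta$, so $t_i\le0\le\tau$ throughout.

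Let $\Psi$ be the $C^2$ function that vanishes on $(-\infty,1]$ and has $\Psi'(y)=(1-y^{-1/2})^2/y$ for $y\ge1$. Define
$$\Phi=\log\sum_ie^{t_i}+\operatorname{tr}\Psi(XX^\top/\theta^2)-\frac{1-\eta/2}f\sum_it_i+(x^2-\tfrac12)\tau.$$
We have $\Phi\ge0$, since $\log\sum_ie^{t_i}\ge\frac1n\sum_it_i$ and $(1-\eta/2)/f\ge1/n$. Initially $s_1\le D$, and $\Psi(y)\le\log y$ for $y\ge1$. So the initial value is $O(n\log(2+D/\theta_0))$.

**Step 1: First derivatives.** Put $y_j=s_j^2/\theta^2$ and $\pi=\omega_i^2/\|\omega\|^2$. Let $X_i$ be column $i$ of $X$. Increasing $t_i$ by $h$, and recentering, adds to $XX^\top$ the matrix
$$\frac{e^h-1}{1+\pi(e^h-1)}X_iX_i^\top=\big(h+(\tfrac12-\pi)h^2+O(h^3)\big)X_iX_i^\top .$$
Since $y_j\Psi'(y_j)=p_j^2$, we obtain
$$\partial_{t_i}\Phi=\ell_i-\frac{1-\eta/2}f,\qquad\partial_\tau\Phi=x^2-\tfrac12-N.$$
Every update therefore moves against a partial derivative of magnitude at least $\eta/(2f)$.

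**Step 2: Second derivatives.** We use the Daleckii–Krein formula. If $C$ is symmetric with eigenpairs $(y_j,u_j)$ and $E$ is symmetric, the second derivative of $\operatorname{tr}\Psi(C+hE)$ at zero is $\sum_{j,l}\Psi'[y_j,y_l](u_j^\top Eu_l)^2$. Here $\Psi'[\cdot,\cdot]$ is the divided difference of $\Psi'$. Thus
$$\partial_{t_i}^2\Phi=\pi(1-\pi)+(1-2\pi)(\ell_i-\pi)+\sum_{j,l}y_jy_l\Psi'[y_j,y_l]\,\phi_{j,i}^2\phi_{l,i}^2 .$$
The function $G(z)=\Psi'(1/z)=z(1-\sqrt z)_+^2$ has $G'\ge-1/8$. Hence $y_jy_l\Psi'[y_j,y_l]=-G[1/y_j,1/y_l]\le1/8$, and $\partial_{t_i}^2\Phi\le\frac14+1+\frac18$.

Also $\partial_\tau^2\Phi=\sum_jp_j(1-p_j)\le n/4$. Since $\beta<1/16$ forces $n>16$, both second derivatives are at most $n/4$ everywhere.

**Step 3: Counting updates.** Each update decreases $\Phi$ by at least
$$\frac{\eta\Delta}{2f}-\frac{n\Delta^2}8=\frac{\eta^2}{2f^2n}.$$
Since $f/\eta=f(x^2+2)<n$, this is at least $1/(2n^3)$. The bound follows. ∎

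### A.5 Exact Bound for Unrestricted Bias

*Proof of Theorem 5.6.*

**Step 1: Optimality of the median.** Translate so that $\hat\mu=0$, and suppose that its distance to the honest hull is $L>0$. There is a unit vector $e$ with $\langle e,g_i\rangle\ge L$ for all $i\in\mathcal H$. Write $\operatorname{avg}$, or a bar, for the average over $\mathcal H$.

Let $u_i=g_i/\|g_i\|$ and $\rho=\|\bar u\|$. The origin minimizes the sum of distances, and each Byzantine term has subgradients of norm at most one. Hence $\rho\le f/(n-f)<1$.

Decompose $u_i=h_ie+z_i$ with $z_i\perp e$. Then $h_i>0$ and $\|g_i\|\ge L/h_i$. By Cauchy–Schwarz,
$$\zeta\sqrt{1-\rho^2}\ge\operatorname{avg}\langle g_i-\mu,u_i-\bar u\rangle=\operatorname{avg}\|g_i\|(1-\langle u_i,\bar u\rangle)\ge L\Big(\operatorname{avg}\frac{1-\langle z_i,\bar z\rangle}{h_i}-\bar h\Big).\tag{9}$$

**Step 2: Completing the square.** Put $\kappa=(1-\sqrt{1-\|\bar z\|^2})/2$, so that $4\kappa(1-\kappa)=\|\bar z\|^2$. Choose a unit vector $\hat z$ with $\bar z=\|\bar z\|\hat z$. Since $h_i^2+\|z_i\|^2=1$,
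$$\frac{1-\langle z_i,\bar z\rangle}{h_i}=\kappa h_i+\frac{\|\sqrt\kappa\,z_i-\sqrt{1-\kappa}\,\hat z\|^2}{h_i}.$$
The right side is jointly convex in $(h_i,z_i)$ for $h_i>0$. By Jensen's inequality, the bracket in (9) is at least
$$(\kappa-1)\bar h+\frac{(1-\kappa)(1-\|\bar z\|^2)}{\bar h}=\frac{(1-\kappa)(1-\rho^2)}{\bar h}.$$
Moreover,
$$\bar h^2=\rho^2-\|\bar z\|^2\le\rho^2(1-\|\bar z\|^2)\le\rho^2(1-\kappa)^2.$$
The bracket is therefore at least $(1-\rho^2)/\rho$, and
$$L\le\frac{\rho}{\sqrt{1-\rho^2}}\,\zeta\le\frac\beta{\sqrt{1-2\beta}}\,\zeta.$$

**Step 3: The lower bound.** Let $k=n/f\ge3$. Place $f$ clients at each vertex $v_1,\dots,v_k$ of a regular simplex centered at zero, with $\|v_j\|=1$. Since the vertices sum to zero, some $j$ has $\langle v_j,\mathbb E\hat\mu\rangle\ge0$.

Declare group $j$ Byzantine. Take the other vertices as the class gradients, repeating one if $c>k-1$. Then $\mathcal P$ lies in the hyperplane $\langle v_j,\cdot\rangle=-1/(k-1)$, and $\zeta^2=1-(k-1)^{-2}$. Thus
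$$\mathbb E\operatorname{dist}(\hat\mu,\mathcal P)\ge\frac1{k-1}=\frac{\zeta}{\sqrt{k(k-2)}}=\frac\beta{\sqrt{1-2\beta}}\,\zeta.\qquad∎$$
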